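# Generalization in the Cerebellar Model Articulation Controller

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wong and Sideris identified CMAC learning with Gauss–Seidel iteration, showed that learning from zero ends at the smallest weights that fit the data, and asked whether small weights generalize. We study this question for CMAC without hash coding. If a single input ranges over $L$ widths of the binary receptive field, the trained output never exceeds $L+1$ times the largest target in magnitude. This holds for every resolution and every placement of the samples, and the factor $\lceil L\rceil$ can be approached. In the limit of fine resolution, every continuous target is therefore learned uniformly from any dense sequence of samples. We then treat all stationary kernels on the line that have a spectral density, a corner at the origin, and a derivative that is absolutely continuous apart from finitely many jumps. For all but countably many $L$, the worst Lebesgue constant in the limit of dense sampling *equals* the worst noise gain of Gauss–Seidel iteration on the matrix of these jumps. Uniform convergence follows for truncated Gaussian and multiresolution binary fields. It fails for certain arbitrarily slight softenings of the binary field, and for the network of all translates of a cube when there are two or more inputs.

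## I. INTRODUCTION

The cerebellar model articulation controller (CMAC) of Albus [1] is trained at some inputs and used at others. Wong and Sideris [2] explained what happens at the first kind: the learning rule is a Gauss–Seidel iteration, and from zero weights it reaches the solution of minimum norm. They also discussed noise. They left open what the network does at untrained inputs, and whether small weights help there.

Brown, Harris and Parks [3] have studied which functions a binary CMAC can represent. Horváth and Szabó [4] have analyzed its error between equally spaced samples. Other authors have tapered the receptive field [5], [6] or combined several widths [7].

The same question arises in approximation theory and in kriging, where the trained network is called a kernel interpolant. Its stability is measured by the Lebesgue constant. De Marchi and Schaback [8] bounded this constant by a multiple of $\sqrt N$ for $N$ quasi-uniform samples and kernels of Sobolev type. Hangelbroek, Narcowich and Ward [9] obtained bounds independent of $N$ for certain kernels, again for quasi-uniform samples. Bounds valid for *all* samples are much rarer. They are elementary for Markov kernels such as $e^{-|x|}$, and Shadrin's theorem [10] gives one for the related problem of least-squares spline projection. Cubic spline interpolation can diverge for a continuous target [11]. Vazquez and Bect [12] showed that kriging with a Gaussian kernel can also fail for a continuous target, and left open which kernels are free of this defect. A controller rarely chooses its samples, so this is the case that matters for CMAC.

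In this paper we first prove a bound for the one-input binary CMAC that holds for all samples. We then prove our main result, a formula for the worst Lebesgue constant for a large class of one-dimensional kernels with a corner. It shows that two issues raised separately in [2], generalization and robustness against noise, are governed by the same quantity. Finally, we use the formula to compare receptive fields.

## II. MECHANISMS OF CMAC

To treat all resolutions at once, we index the association cells by the real line. A *receptive field* is a nonzero real function $\varphi\in L^2(\mathbb R)$. The input $x$ has indicator $\Theta_x=\varphi(\cdot-x)$, and weights $w\in L^2$ give the output $\langle w,\Theta_x\rangle$. The overlap of two inputs is the kernel
$$K(x-y)=\langle\Theta_x,\Theta_y\rangle .$$
Every nonzero real stationary kernel with a spectral density has this form.

The *binary field* is $\varphi=1_{[0,1)}$, for which $K(x)=(1-|x|)_+$. The network of [2], in which each input excites $A^*$ consecutive cells, is the case where all inputs are multiples of $1/A^*$. We use no hash coding.

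We need one elementary fact.

**(F)** *No nonzero compactly supported distribution $\mu$ satisfies $\mu*\varphi=0$.*

Indeed, $\hat\mu$ is entire, so it vanishes only on a null set. By (F), distinct inputs have linearly independent indicators. By (F) and the Hahn–Banach theorem, the possible outputs are dense in $C[a,b]$ for every bounded interval.

Let $X=\{x_1,\dots,x_N\}\subset[0,L]$ be the training inputs, with targets $f(x_i)$. The matrix $K(x_i-x_j)$ is positive definite. Cyclic learning from zero weights therefore converges to the fitting weights of minimum norm [2]. Their output is
$$I_Xf(x)=\sum_i\lambda_i(x)f(x_i),$$
where $\sum_i\lambda_i(x)\Theta_{x_i}$ is the orthogonal projection of $\Theta_x$ on the span of the training indicators. The norm of $I_X$ on $C[0,L]$ is the *Lebesgue constant*
$$\Lambda(X)=\max_{0\le x\le L}\sum_i|\lambda_i(x)| .$$

Let $h(X)$ be the length of the longest open subinterval of $[0,L]$ containing no sample. We call the field

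- *convergent on $[0,L]$* if $\|I_Xf-f\|_\infty\to0$ as $h(X)\to0$, for every continuous $f$;
- *divergent on $[0,L]$* if there are a continuous $f$ and nested sets $X_1\subset X_2\subset\cdots$ with dense union such that $\|I_{X_n}f\|_\infty$ is unbounded.

Fix a test input $x\notin X$. Put $\sigma_x=1$ and $\sigma_{x_i}=-\lambda_i(x)$, and define
$$\rho=\sum_{z\in X\cup\{x\}}\sigma_z\Theta_z,\qquad e(y)=\langle\rho,\Theta_y\rangle=\sum_z\sigma_zK(y-z). \tag{1}$$
Since $\rho$ is the residual of a projection, $e(x_i)=0$ for every $i$, and $\|\rho\|\le\|\varphi\|$. Also $\|\rho\|\le\min_i\|\Theta_x-\Theta_{x_i}\|$, which tends to zero uniformly with $h(X)$.

Two standard criteria follow.

1. *If $\sup_X\Lambda(X)<\infty$, the field is convergent.* For a target $\langle w,\Theta_x\rangle$ the error at $x$ is $\langle w,\rho\rangle$, which tends to zero uniformly. Such targets are dense.
2. *If every finite set is contained in sets $X$ with arbitrarily large $\Lambda(X)$, the field is divergent.* Choose nested sets with dense union and $\Lambda(X_n)\ge n$, and apply the uniform boundedness principle.

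## III. UNDERSTANDING GENERALIZATION

Fitting the data does not restrict the output at an untrained input, because its indicator is independent of the training indicators. Any bound must come from the smallness of the weights.

**Theorem 1:** *For the binary field and every finite $X\subset[0,L]$,*
$$\Lambda(X)\le L+1 .$$
*In particular, the binary field is convergent on every $[0,L]$.*

In the notation of [2], if inputs range over the levels $0,\dots,Q$, every trained output is at most $(1+Q/A^*)\max_i|d_i|$ in magnitude. Section V shows that the factor $\lceil L\rceil$ can be approached.

The idea is to regard the coefficients $\lambda_i$ as impulses acting on a curve, and to find a seminorm that bends upward at each impulse. The following lemma records the bending.

**Lemma 1:** *Let $M$ be a seminorm on $\mathbb R^n$. Let $u$ be a continuous curve on a compact interval whose derivative is absolutely continuous apart from finitely many jumps $\Delta_j$ at interior points $p_j$. Then $\psi=M\circ u$ satisfies, as a distribution,*
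$$\psi''\ \ge\ \sum_jm_j\delta_{p_j}-M(u''(p))\,dp,$$
*where*
$$m_j=\lim_{t\downarrow0}\frac{M(u(p_j)+t\Delta_j)-M(u(p_j))}{t}\ \ge\ -M(\Delta_j).$$

**Proof:** Put $v=u(p+t)+u(p-t)-2u(p)$. By convexity,
$$\psi(p+t)+\psi(p-t)-2\psi(p)\ \ge\ 2\big[M(u(p)+v/2)-M(u(p))\big]\ \ge\ -M(v).$$
Between jumps, division by $t^2$ gives $\psi''\ge-M(u'')$. On each such piece, the Lipschitz function $\psi$ is thus a convex function plus a $C^1$ function. At $p_j$ we have $v=t\Delta_j+o(t)$, and division by $t$ gives $\psi'(p_j+)-\psi'(p_j-)\ge m_j$. ∎

**Proof of Theorem 1:** Fix $x\notin X$. The coefficients are continuous in the points, so we may assume that no two points of $X\cup\{x\}$ differ by an integer. Let
$$W(t)=\int_{-\infty}^t\rho .$$
This function is piecewise linear. It equals $0$ for $t\le0$ and a constant $W_+$ for $t\ge L+1$. Its slope jumps by $\sigma_z$ at $z$ and by $-\sigma_z$ at $z+1$. The condition $e(x_i)=0$ reads
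$$W(x_i+1)=W(x_i). \tag{2}$$

We use a pairwise potential, in the spirit of Glimm's interaction functional [13]:
$$M(u)=\tfrac12\sum_{0\le i<j<n}|u_i-u_j| .$$
Let $a_j=\mathbf e_j-\mathbf e_{j+1}$, where the $\mathbf e_j$ are coordinate vectors. Then
$$M(a_j)=n-1,\qquad M(u+\mu a_j)\ge M(u)+|\mu|\quad\text{if }u_j=u_{j+1}. \tag{3}$$
For the inequality, the pair $(j,j+1)$ gains $|\mu|$. For each other index $i$, the sum of the terms for $(i,j)$ and $(i,j+1)$ cannot decrease, by convexity.

Take $p\in(-1,0)$ and put $n=\lceil L+1-p\rceil$. Define
$$u(q)=\big(W(q),W(q+1),\dots,W(q+n-1)\big),\qquad\psi=M\circ u .$$
We discard finitely many $p$, so that $p+n>L+1$, no point of $X\cup\{x\}$ is congruent to $p$ modulo 1, and the derivatives below exist.

Each $z\in X\cup\{x\}$ can be written uniquely as $q+j$ with $q\in(p,p+1)$ and $j$ an integer, and then $0\le j\le n-2$. At this $q$, the derivative $u'$ jumps by $\sigma_za_j$. These are all its jumps in $(p,p+1)$. If $z$ is a training input, (2) gives $u_j(q)=u_{j+1}(q)$. Lemma 1 and (3) therefore yield
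$$\sum_i|\lambda_i|-(n-1)\ \le\ \psi'(p+1)-\psi'(p). \tag{4}$$

The right side is nonpositive on average over $p$. For $q$ near $p$ we have $W(q)=0$ and $W(q+n)=W_+$. Cancelling the common pairs gives
$$\psi(q+1)-\psi(q)=\sum_{j=1}^{n-1}V(q+j),\qquad V=\tfrac12\big(|W-W_+|-|W|\big).$$
Since $V'$ vanishes outside $[0,L+1]$, the right side of (4) is $\sum_{j\in\mathbb Z}V'(p+j)$. Its integral over $p\in(-1,0)$ is
$$V(+\infty)-V(-\infty)=-|W_+|\le0 .$$
The integral of $n-1=\lceil L-p\rceil$ is $L+1$. Integrating (4) proves the theorem. ∎

### Rate of Convergence

Suppose that $L$ is an integer and that $X$ contains $0$ and $L$. Write $h=h(X)$, and let $\omega$ denote the modulus of continuity. Then, for the binary field and an absolute constant $c$,
$$\|f-I_Xf\|_\infty\le cL^3\big(\omega(f,h)+h\|f\|_\infty\big). \tag{5}$$

To see this, put $Ts(x)=s(x+1)-2s(x)+s(x-1)$, so that $K=\frac12T|\cdot|$. The function $f_0=f-\sum_{j=0}^Lf(j)K(\cdot-j)$ vanishes at the integers of $[0,L]$, and $\omega(f_0,h)\le\omega(f,h)+2h\|f\|_\infty$.

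Solve $Ts_0=f_0$ on $[0,L]$ with $s_0=0$ outside. For each $p\in(0,1)$ this is a tridiagonal system in $s_0(p),\dots,s_0(p+L-1)$, whose inverse has absolute row sums at most $(L+1)^2/8$. Hence $s_0$ is continuous, vanishes at the integers, and satisfies $\omega(s_0,h)\le\frac14(L+1)^2\omega(f_0,h)$.

Now $s=s_0+\frac12\sum_jf(j)|\cdot-j|$ satisfies $Ts=f$ on $[0,L]$. Replace $s$ on $[0,L]$ by its piecewise linear interpolant at $X$, obtaining $\tilde s$. Then $T\tilde s$ is a combination of the $K(\cdot-x_i)$, so $I_X$ reproduces it. It lies within $4\omega(s,h)$ of $f$. By Theorem 1 the error is at most $4(L+2)\omega(s,h)$, which gives (5).

## IV. GENERALIZATION AND ROBUSTNESS AGAINST NOISE

The potential in (3) looks special to the binary field. We now show that Gauss–Seidel iteration supplies the right potential for other fields.

Call a field *admissible* if its kernel satisfies, as a distribution,
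$$K''=-\sum_{d\in D}J(d)\,\delta_d+k,\qquad J(0)>0, \tag{6}$$
where $D$ is a finite symmetric set containing $0$ and $k$ is locally integrable. Put $J=0$ off $D$.

Every compactly supported, piecewise $C^1$ field with at least one jump is admissible. If it jumps by $c_r$ at $s_r$, then $J(d)=\sum_{s_r-s_{r'}=d}c_rc_{r'}$. The exponential and spherical kernels of kriging also satisfy (6), as do finite sums of kernels that satisfy it.

The function $J$ is the correlation of small increments. For fixed $y,y'$ and $p,q\downarrow0$,
$$\langle\Theta_{y+p}-\Theta_y,\ \Theta_{y'+q}-\Theta_{y'}\rangle=\min(p,q)\,\big(J(y-y')+o(1)\big). \tag{7}$$
Indeed, the left side is the integral of $-K''$ against a trapezoid supported on $[y-y'-q,\,y-y'+p]$, which takes its maximum $\min(p,q)$ at $y-y'$.

By (7), $J$ is positive semidefinite. Thus $J(y-y')=\langle a_y,a_{y'}\rangle$ for vectors $a_y$ in some Hilbert space. For a finite set $F$, we call $J_F=(J(y-y'))_{y,y'\in F}$ the *corner matrix*.

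### The Noise Gain

Consider a second network whose indicators are the vectors $a_y$, $y\in F$. Start at $w=0$ and train it on noise alone:
$$w\leftarrow w+\frac{\eta-\langle w,a_y\rangle}{\|a_y\|^2}\,a_y,\qquad|\eta|\le1 . \tag{8}$$
This is the CMAC rule, or equivalently Gauss–Seidel iteration on $J_F$. The input $y\in F$ and the noise $\eta$ are chosen freely at every step. The *gain* of the family is the supremum of $|\langle w,a_x\rangle|$ over all finite runs and all $x\in F$. It does not change if $J$ is multiplied by a positive constant.

Let $\Gamma(L)$ be the supremum of the gains over finite $F\subset(0,L)$. It is nondecreasing in $L$. Write $\Gamma(L+)$ for its right limit, and put
$$\Lambda_0(L)=\lim_{h\downarrow0}\ \sup\{\Lambda(X):X\subset[0,L],\ h(X)\le h\}.$$

**Theorem 2:** *For every admissible field and every $L>0$,*
$$\Gamma(L)\le\Lambda_0(L)\le\Gamma(L+).$$
*Thus $\Lambda_0(L)=\Gamma(L)$ for all but countably many $L$. If $\Gamma(L+)<\infty$, then $\sup_X\Lambda(X)<\infty$ and the field is convergent on $[0,L]$. If $\Gamma(L)=\infty$, it is divergent on $[0,L]$.*

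Each admissible field therefore has a critical length, possibly infinite. It is convergent below that length and divergent above it. The smooth part $k$ of (6) has no influence on this length.

Before the proof, we describe the gain in a second way. Start from a vector $v$ and run the rule without noise:
$$v\leftarrow v-\mu a_y,\qquad\mu=\langle v,a_y\rangle/\|a_y\|^2 .$$
Let $M_F(v)$ be the supremum of $\sum_t|\mu_t|$ over all finite orders of presentation. Total lengths of this kind were studied by Güntürk and Thao [14].

If $Q_t$ is the projection orthogonal to $a_{y_t}$, then $T$ steps of (8) give
$$\langle w,a_x\rangle=\sum_{t=1}^T\eta_t\,\frac{\langle a_{y_t},Q_{t+1}\cdots Q_Ta_x\rangle}{\|a_{y_t}\|^2}.$$
The coefficients of the $\eta_t$ are the corrections $\mu$ for the reversed order, started at $a_x$. Hence
$$\text{gain}=\max_{x\in F}M_F(a_x). \tag{9}$$

The value $M_F(v)$ depends only on the vector $r=(\langle v,a_y\rangle)_{y\in F}$, and we also write it as $M_F(r)$. Let $J_y=(J(y'-y))_{y'\in F}$ be the vector corresponding to $a_y$. As a supremum of sums of absolute values of linear forms, $M_F$ is a seminorm whenever it is finite. Presenting $y$ first shows that
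$$M_F(r+\mu J_y)\ge M_F(r)+|\mu|\qquad\text{if }y\in F\text{ and }r(y)=0 . \tag{10}$$
This is the property of (3) that we needed.

We also need a uniform bound on the inverse corner matrix. Its last step is the usual decay argument for banded matrices [15].

**Lemma 2:** *For each $\ell$ there is a constant $C$ such that, whenever $F$ lies in an interval of length $\ell$, the matrix $J_F$ is invertible and $\|J_F^{-1}r\|_1\le C\|r\|_1$ for all $r$.*

**Proof:** Let $b=\sum_d|J(d)|$. Convolution by $J$ is a positive semidefinite operator of norm at most $b$ on square-summable functions on $\mathbb R$.

Let $d_0$ be the least point with $J(d_0)\ne0$. Write $J=J(d_0)\,\delta_{d_0}*(\delta_0+\nu)$, where $\nu$ has finite support in $(0,\infty)$. Choose $N$ so that $\nu^{*N}$ is supported in $(\ell,\infty)$. For $z$ supported on $F$,
$$\sum_{n=0}^{N-1}(-\nu)^{*n}*(\delta_0+\nu)*z=z-(-\nu)^{*N}*z,$$
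and the two terms on the right have disjoint supports. Therefore
$$\|z\|_2^2\le C_1\|J*z\|_2^2\le C_1b\,\langle J*z,z\rangle .$$
So the spectrum of $J_F$ lies in $[m,b]$ for some $m>0$ independent of $F$, and
$$J_F^{-1}=b^{-1}\sum_{n\ge0}(I-J_F/b)^n . \tag{11}$$
A column of the $n$th power has Euclidean norm at most $(1-m/b)^n$. It has at most $(n+1)^{|D|}$ nonzero entries, since this bounds the number of sums of $n$ elements of $D$. By Cauchy–Schwarz, the $\ell^1$ norms of these columns have a bounded sum. ∎

### Proof of the Lower Bound

We encode an order of presentation in the spacing of the samples. Fix a finite $F\subset(0,L)$, points $y_0,y_1,\dots,y_T\in F$ with repetitions allowed, and any finite $Z$ with $F\subset Z\subset[0,L]$. For small $\delta>0$, put $p_t=\delta^{t+1}$ and
$$X=Z\cup\{y_t+p_t:1\le t\le T\},\qquad x=y_0+p_0 .$$

Let $E_t$ be the component of $\Theta_{y_t+p_t}-\Theta_{y_t}$ orthogonal to all $\Theta_z$, $z\in Z$. Since $K$ is locally Lipschitz, the removed component has norm $O(p_t)$. Thus (7) gives
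$$\langle E_s,E_t\rangle=\min(p_s,p_t)\big(J(y_s-y_t)+o(1)\big).$$
The coefficients $\lambda_t$ of the added samples solve
$$\sum_{t=1}^T\lambda_t\langle E_s,E_t\rangle=\langle E_s,E_0\rangle,\qquad1\le s\le T .$$
Divide equation $s$ by $p_s$ and let $\delta\to0$. The matrix entries with $t>s$ vanish, leaving the nonsingular triangular system
$$\sum_{t=1}^sJ(y_s-y_t)\,\mu_t=J(y_s-y_0).$$
These are the equations for the corrections made when $y_1,\dots,y_T$ are presented starting from $a_{y_0}$. Hence $\lambda_t\to\mu_t$, and
$$\liminf_{\delta\to0}\Lambda(X)\ge\sum_t|\mu_t| .$$
The set $Z$ may contain any prescribed finite set. By (9), we obtain $\Lambda_0(L)\ge\Gamma(L)$, and divergence when $\Gamma(L)=\infty$.

### Proof of the Upper Bound

Fix $\varepsilon>0$ with $\Gamma'=\Gamma(L+2\varepsilon)<\infty$, and let $I'=(-\varepsilon,L+\varepsilon)$. Constants below may depend on $\varphi,L,\varepsilon$, but not on $X$ or $x$. For finite $F\subset I'$, translation invariance, (9) and Lemma 2 give
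$$M_F(J_y)\le\Gamma'\quad(y\in F),\qquad M_F(r)\le\Gamma'\|J_F^{-1}r\|_1\le C\|r\|_1 . \tag{12}$$

We claim that, for every $\theta\in(0,1)$, every $X$ and every $x\in[0,L]\setminus X$,
$$\sum_i|\lambda_i|\le\Gamma'+\theta\Big(1+\sum_i|\lambda_i|\Big)+C_\theta\|\rho\| . \tag{13}$$
Both sides are continuous in the points. We may therefore assume that no two points of $X\cup\{x\}$ differ by an element of the countable group generated by $D$.

This group may be dense, in which case there is no period to work over. Instead we use large finite pieces of it. Let $B$ be the set of sums of $n$ elements of $D$, and let $B^+=B+D\supset B$. Since $|B|$ grows at most polynomially in $n$, the ratio $|B^+\setminus B|/|B|$ tends to zero along a subsequence.

For $\tau\in\mathbb R$, put $F=(\tau+B)\cap I'$ and
$$u(p)=\big(e(y+p)\big)_{y\in F},\qquad\psi(p)=M_F(u(p)),\qquad|p|\le\varepsilon .$$
By (1) and (6), the absolutely continuous part of $u''$ has entries $g(y+p)$, where
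$$g(y)=\sum_z\sigma_zk(y-z).$$
Jumps of $u'$ can occur only at $p=z-\tau-s$, with $z\in X\cup\{x\}$ and $s\in B^+$. These values of $p$ are distinct by our assumption, and the jump there is $-\sigma_zJ_{\tau+s}$.

If such a $p$ satisfies $|p|<\varepsilon$, then $\tau+s=z-p$ lies in $I'$. Its coefficient in Lemma 1 is bounded below as follows.

- If $s\in B$ and $z=x_i$, then $\tau+s\in F$, and the entry of $u(p)$ there is $e(x_i)=0$. By (10), the coefficient is at least $|\lambda_i|$.
- If $s\in B$ and $z=x$, it is at least $-\Gamma'$, by (12).
- If $s\in B^+\setminus B$, it is at least $-C|\sigma_z|$, by (12).

Integrate Lemma 1 against $\chi(p)=(\varepsilon-|p|)_+$. Since
$$\int\chi\,\psi''=\psi(\varepsilon)+\psi(-\varepsilon)-2\psi(0)$$
and $|e|\le\|\varphi\|\|\rho\|$, we get
$$\begin{aligned}
&\sum_{s\in B}\Big[\sum_i|\lambda_i|\chi(x_i-\tau-s)-\Gamma'\chi(x-\tau-s)\Big]\\
&\quad\le C\!\!\sum_{s\in B^+\setminus B}\sum_z|\sigma_z|\chi(z-\tau-s)+C\sum_{y\in F}\Big[\|\rho\|+\int\chi(p)|g(y+p)|\,dp\Big].
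\end{aligned}$$
This also holds if $F$ is empty, because the left side is then zero.

Now integrate over $\tau\in\mathbb R$. Each translate of $\chi$ has integral $\varepsilon^2$. A sum over $y\in F$ becomes $|B|$ times an integral over $I'$. Divide by $\varepsilon^2|B|$ and pass to the limit along the subsequence. With $I''=(-2\varepsilon,L+2\varepsilon)$, this gives
$$\sum_i|\lambda_i|\le\Gamma'+C\|\rho\|+C\|g\|_{L^1(I'')} . \tag{14}$$

It remains to estimate $g$. By the density of outputs, choose $w$ such that $\tilde k(s)=\langle w,\Theta_s\rangle$ is within $\theta/C$ of $k$ in $L^1(-L-2\varepsilon,L+2\varepsilon)$. Then
$$\Big|\sum_z\sigma_z\tilde k(z-y)\Big|=|\langle w,\rho(\cdot+y)\rangle|\le\|w\|\,\|\rho\| .$$
Since $k$ is even,
$$\|g\|_{L^1(I'')}\le\frac\theta C\sum_z|\sigma_z|+|I''|\,\|w\|\,\|\rho\| .$$
Substitution in (14) proves (13).

Taking $\theta=1/2$ and using $\|\rho\|\le\|\varphi\|$ bounds $\Lambda(X)$ for all $X$. Letting first $h(X)$, then $\theta$, and then $\varepsilon$ tend to zero gives $\Lambda_0(L)\le\Gamma(L+)$. This completes the proof of Theorem 2. ∎

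## V. CHOOSING THE RECEPTIVE FIELD

Theorem 2 reduces the comparison of admissible fields to a question about Gauss–Seidel iteration. Here is what it gives for the binary field and its modifications.

**Theorem 3:**

*a) For the binary field, $\Gamma(L)=\lceil L\rceil$. Hence $\lceil L\rceil\le\sup_X\Lambda(X)\le L+1$, and $\Lambda_0(L)=\lceil L\rceil$ when $L$ is not an integer.*

*b) An admissible field is convergent on every $[0,L]$ if $D\subset\gamma\mathbb Z$ for some $\gamma>0$, or if $J(d)\le0$ for all $d\ne0$.*

*c) Let $1,\alpha,\beta$ be linearly independent over the rationals, with $0<\beta<\alpha<2\beta$. The field*
$$\varphi=\tfrac1{16}\,1_{[0,1)}*(\delta_0+\delta_\alpha)^{*2}*(\delta_0+\delta_\beta)^{*2}$$
*is divergent on $[0,L]$ whenever $L>30\alpha$.*

The first condition in b) covers every compactly supported, piecewise $C^1$ field with one or two jumps, including truncated Gaussians. The second covers any finite collection of binary layers with arbitrary widths, since their kernels add.

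For small $\alpha$, the field in c) is the binary field with each edge replaced by a narrow staircase. Both fields produce exactly the outputs in $H^1[0,L]$. Indeed, the output of a step field is $-\sum_rc_rW(x+s_r)$ with $W'=w$, and a finite series as in Lemma 2 solves for $W$ on any bounded interval. So the space of representable functions does not determine convergence.

For the proof, we need a way to make the gain large.

**Lemma 3:** *Let $a_1,\dots,a_N$ be linearly independent. Let $\pi_t$ be the coefficient of $a_{t-1}$ in the projection of $a_t$ on the span of $a_1,\dots,a_{t-1}$. Define*
$$G_1=0,\qquad G_t=|\pi_t|(1+G_{t-1}).$$
*Then the gain of the family is at least $1+2G_N$.*

**Proof:** We may assume that the gain is finite. Let $M_t$ be the length seminorm for the first $t$ vectors and $P_t$ the projection on their span, with $M_0=0$ and $P_0=0$.

Any run using the first $t-1$ vectors can be continued by cyclic sweeps through them. The resulting iterates converge to $v-P_{t-1}v$. Therefore
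$$M_t(v)\ge M_{t-1}(v)+M_t(v-P_{t-1}v). \tag{15}$$

Put $n_t=a_t-P_{t-1}a_t$ and $\theta=\|n_t\|^2/\|a_t\|^2\in(0,1]$. Start at $n_t$, present $a_t$, and apply (15) to $n_t-\theta a_t$. This gives
$$M_t(n_t)\ge\theta+\theta M_{t-1}(a_t)+(1-\theta)M_t(n_t),$$
so $M_t(n_t)\ge1+M_{t-1}(a_t)$.

Next, $a_t-P_{t-2}a_t=n_t+\pi_tn_{t-1}$ and $M_{t-1}(n_t)=0$. Thus (15) gives $M_{t-1}(a_t)\ge|\pi_t|M_{t-1}(n_{t-1})$. By induction, $M_{t-1}(a_t)\ge G_t$. A last use of (15) yields
$$M_N(a_N)\ge M_{N-1}(a_N)+M_N(n_N)\ge1+2G_N .\qquad∎$$

**Proof of Theorem 3:** *Part a).* Here $J(0)=2$ and $J(\pm1)=-1$. Inputs interact only within a class modulo 1, and the largest such class in $(0,L)$ has $N=\lceil L\rceil$ points. Its vectors can be taken as $\mathbf e_j-\mathbf e_{j+1}$ in $\mathbb R^{N+1}$.

By (3), the pairwise potential starts at $N$ and falls by at least $|\mu|$ at each correction. So the gain is at most $N$. Conversely, $n_t=\sum_{s\le t}(s/t)a_s$, so $|\pi_t|=(t-1)/t$. Lemma 3 gives $G_t=(t-1)/2$ and a gain of at least $N$.

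*Part b).* Suppose first that $D\subset\gamma\mathbb Z$. Different classes modulo $\gamma$ have orthogonal vectors, so $\Gamma(L)$ is the gain of one finite family. By linearity it suffices to use $\eta\in\{-1,0,1\}$ in (8). Each step is then a projection on one of finitely many affine hyperplanes.

Aharoni, Duchet and Wajnryb [16] proved that every sequence of successive projections on members of a finite family of affine hyperplanes in $\mathbb R^N$ is bounded. If the gain were infinite, we could concatenate longer and longer excursions, returning near zero between them by sweeps with $\eta=0$. The steps are nonexpansive, so this would give an unbounded sequence. Hence $\Gamma(L)<\infty$ for every $L$.

Suppose instead that $J(d)\le0$ for $d\ne0$. Every term of (11) is then entrywise nonnegative. By Lemma 2 and symmetry, $q=J_F^{-1}\mathbf 1$ has entries in $[0,C]$. A correction $\mu$ at $y$ lowers $\sum_{y'}q(y')|r(y')|$ by at least
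$$|\mu|\Big(q(y)J(0)-\sum_{y'\ne y}q(y')|J(y'-y)|\Big)=|\mu| .$$
So $M_F(r)\le C\|r\|_1$, and again $\Gamma(L)<\infty$ for every $L$. Theorem 2 applies in both cases.

*Part c).* After multiplying $J$ by a positive constant, we have, for integers $m,n$,
$$J(m\alpha-n\beta)=\tfrac16\,j(m)j(n),$$
where $j(0)=6$, $j(\pm1)=4$, $j(\pm2)=1$, and $j$ vanishes elsewhere. Label the input $L/2+m\alpha-n\beta$ by $(m,n)$.

We build a chain starting at $(0,0)$ and made of runs of 14 consecutive lattice points. A run goes in direction $(1,0)$ if its first input is at most $L/2$, and in direction $(0,1)$ otherwise. The next run begins at the last point plus $(2,2)$.

From one run to the next, the first input moves by $15\alpha-2\beta>0$ in the first case and by $2\alpha-15\beta<0$ in the second. All inputs therefore stay within $15\alpha$ of $L/2$, and so inside $(0,L)$.

Both lattice coordinates are nondecreasing along the chain. The only interaction between different runs is thus between the last point of one and the first point of the next, where the entry is $1/6$. Changing signs of vectors does not affect $|\pi_t|$. We may therefore take the Gram matrix of a run to be the Toeplitz matrix $S$ with band $(1,-4,6,-4,1)$.

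Project a run orthogonally to all earlier runs. Its Gram matrix becomes $S-c\,\mathbf e_1\mathbf e_1^T$. For the first run $c=0$. For later runs $c=1/(36v)$, where $v$ is the squared distance of the preceding vector from the span of its predecessors.

We claim that always $1\le v\le6$. The upper bound is the diagonal entry. For the lower bound, suppose inductively that $c\le1/36$. Then $S-c\,\mathbf e_1\mathbf e_1^T$ is the Gram matrix of the vectors $\mathbf e_{t-2}-2\mathbf e_{t-1}+\mathbf e_t$, $1\le t\le14$, with $\mathbf e_{-1}$ replaced by $\sqrt{1-c}\,\mathbf e_{-1}$. Each has a unit entry in a new coordinate. So the next $v$ is at least 1, and the next $c$ is at most $1/36$.

At the first point of each later run we therefore have $|\pi|=1/(6v)\ge1/36$. For the $t$th point of a run, $t\ge2$, let $\xi_1,\dots,\xi_t$ be the coefficients, within the run, of its component orthogonal to all predecessors. Put
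$$\xi_0=\xi_{t+1}=0,\qquad\xi_{-1}=-c\,\xi_1 .$$
Orthogonality says that the centered fourth difference of $\xi$ vanishes at $1,\dots,t-1$. The solution is unique up to scale, and substitution verifies that it is
$$\xi_s=s(t+1-s)(s+\nu),\qquad\frac{\nu-1}{\nu+1}=\frac{ct}{t+2}.$$
Since $\nu\ge1$,
$$|\pi_t|=\frac{\xi_{t-1}}{\xi_t}=\frac{2(t-1)(t-1+\nu)}{t(t+\nu)}\ge\frac{2(t-1)}{t+1}.$$
The product of the $|\pi|$ over each run after the first is at least
$$\frac1{36}\prod_{t=2}^{14}\frac{2(t-1)}{t+1}=\frac{2^{14}}{36\cdot14\cdot15}>2 .$$
The chain may contain any number of runs. Lemma 3 gives $\Gamma(L)=\infty$, and Theorem 2 gives divergence. ∎

### Smooth Fields

Removing the jumps altogether also causes divergence, for the reason familiar from cubic splines [11]. Suppose $\varphi\in H^1(\mathbb R)$. Take a finite set $Z$ containing an interior point $y$, and add the sample $y+p$.

Let $E_p$ be the component of $\Theta_{y+p}$ orthogonal to the indicators of $Z$. Then $E_p/p$ tends to the corresponding component $E$ of $-\varphi'(\cdot-y)$, and $E\ne0$ by (F). The function $x\mapsto\langle\Theta_x,E\rangle$ has derivative $\|E\|^2$ at $y$, so it is nonzero at some $x\in[0,L]$. At that $x$, the coefficient $\langle\Theta_x,E_p\rangle/\|E_p\|^2$ of the new sample has order $1/p$. Thus every $H^1$ field is divergent on every interval.

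## VI. MULTIDIMENSIONAL INPUTS

For $n$ inputs, take a field in $L^2(\mathbb R^n)$, with one association cell for every translate. Fact (F), the definition of divergence and criterion 2 carry over to boxes. The dimension changes the answer, because the other inputs enter the corner matrix of the first.

**Theorem 4:** *Let $n\ge2$ and $\varphi(t)=\varphi_1(t_1)\varphi_2(t_2,\dots,t_n)$, where $\varphi_1$ is admissible and $\varphi_2$ is a nonzero real function in $L^2(\mathbb R^{n-1})$. Then $\varphi$ is divergent on every compact box with nonempty interior. In particular, this holds for the indicator of the unit cube.*

**Proof:** Fix an interior value $x_0$ of the first input. For interior values $y$ of the remaining inputs, put $a_y=\varphi_2(\cdot-y)$.

Repeat the lower-bound construction of Theorem 2. Let $Z$ contain the points $(x_0,y_t)$, add the samples $(x_0+p_t,y_t)$, and test at $(x_0+p_0,y_0)$. With $J$ belonging to $\varphi_1$, equation (7) gives
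$$\langle E_s,E_t\rangle=\min(p_s,p_t)\big(J(0)\langle a_{y_s},a_{y_t}\rangle+o(1)\big).$$
The same triangular limit follows. Hence, among supersets of any given finite set, the supremum of $\Lambda(X)$ is at least the gain of any finite family of the $a_y$.

These gains are unbounded. The vectors $a_y$ are linearly independent and depend continuously on $y$. Having chosen distinct $y_1,\dots,y_{t-1}$, we have $\pi_t\to1$ as $y_t\to y_{t-1}$. Choose a new point $y_t$ with $\pi_t\ge(t-1)/t$. By Lemma 3, the first $N$ vectors have gain at least $N$. Criterion 2 finishes the proof. ∎

## VII. CONCLUSION

Our findings on the question of Wong and Sideris are as follows.

1. With one input and the binary field, minimum-norm weights generalize from every dense sequence of samples. Their worst amplification lies between $\lceil L\rceil$ and $L+1$.
2. For an admissible field and all but countably many $L$, the worst amplification in the limit of dense sampling is the noise gain of Gauss–Seidel iteration on the corner matrix.
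3. Minimum norm does not guarantee uniform convergence for $H^1$ fields, for certain staircase fields, or for the product fields of Theorem 4.

The divergence results concern specially placed samples and make no claim about random ones. Theorem 2 does not decide convergence at the critical length itself. Theorem 4 uses all translates of the field, so it does not cover Albus's sparse arrangement of layers in several dimensions.
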